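\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\xv}{\pmb{x}}
\newcommand{\yv}{\pmb{y}}
\newcommand{\Xv}{\pmb{X}}
\newcommand{\Yv}{\pmb{Y}}
\newcommand{\Pt}{\widetilde{P}}
\newcommand{\pe}{\overline{p}_e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Error Exponent\\ of Randomised List Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Miyamoto and Yang determined the exact random-coding error exponent of
randomised list decoding with fixed list size $L$, for constant-composition
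codes over discrete memoryless channels. We give a short proof of their
theorem, for every decoding metric whose normalised logarithm is a continuous
function of the joint type (a tacit assumption of the original, which cannot
simply be dropped). An elementary inequality expresses the conditional error
probability, up to factors depending only on $L$, through $L$ moments of a
single truncated metric ratio, and the method of types evaluates them. In the
same setting, the argument recovers their mismatched bound for list size
$e^{n\lambda}$, and gives the exact exponent for all but countably many
$\lambda>0$.
\end{abstract}

\section{Introduction}

A list decoder returns $L$ messages, and fails when the transmitted one is not
among them~\cite{elias,wozencraft}. The list size may be held constant, or may
grow as $e^{n\lambda}$ with the block-length~$n$. For the \emph{deterministic}
decoder, which keeps the $L$ best-scoring codewords, error exponents in both
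regimes can be found in~\cite{merhav2014}.

A \emph{randomised} decoder instead samples a message, using the scores as
weights~\cite{yassaee}. Its random-coding exponent under mismatch was found by
Scarlett, Martinez and Guill\'en i F\`abregas~\cite{scarlett}.
Merhav~\cite{merhav2017} rederived it by type class enumeration, and extended
it to metrics given by continuous functions of the joint type.

Miyamoto and Yang~\cite{MY} introduced \emph{randomised list decoding}, where
$L$ such samples are taken independently. Their main theorem gives the exact
exponent for fixed~$L$. Its proof, the only one we know of for $L\ge2$, extends
that of~\cite{merhav2017} (see also~\cite{toolbox}). The error probability is
written as an integral of tail probabilities of binomial type class
enumerators, and the integral is estimated from both sides by a case analysis
that occupies a long appendix. A separate argument gives a lower bound on the
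exponent for exponential list size.

This paper makes two contributions, both for constant-composition codes over
discrete memoryless channels and continuous metrics. First, we prove the fixed
list size theorem without enumerators, tail estimates or integrals. We use
the independence of the codewords \emph{before} introducing types:
Lemma~\ref{lem:key} reduces the problem to expectations over one wrong
codeword, which are sums over types. Second, we deduce bounds for exponential
list size that imply the mismatched bound of~\cite{MY}, and that match for all
but countably many~$\lambda>0$.

The ingredients are classical. Lemma~\ref{lem:key} is a truncated version, with
crude constants, of the moment estimates of Rosenthal~\cite{rosenthal} and
Lata{\l}a~\cite{latala} for sums of independent non-negative variables. Its
upper half is the usual expansion over set partitions (cf.~\cite{berend}), and
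its lower half adapts the usual proof that the truncated union bound is tight
for independent events. For $L=1$, matching upper and lower bounds go back
to~\cite{scarlett}. What we add is the observation that such a moment estimate
settles the list decoding problem. The lemma is proved in full, and only basic
facts on types are quoted.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:fixed} contains
the new proof, and Section~\ref{sec:exp} treats exponential list size.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The alphabets $\Xcal,\Ycal$ are finite, logarithms are natural, and
$[a]_+=\max\{a,0\}$. The joint type of $(\xv,\yv)\in\Xcal^n\times\Ycal^n$ is
$\widehat P_{\xv,\yv}$, and $\Tcal_n(\cdot)$ denotes a type class. For a
distribution $P$ on $\Xcal\times\Ycal$ and a channel $W$, we write $I(P)$ for
the mutual information and $D(P)=D(P\|P_X\times W)$. The relation
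$a_n\doteq b_n$ means $\frac1n\log(a_n/b_n)\to0$, uniformly in any types or
sequences on which the two sides depend.

\subsection{Problem Setup}

Fix a discrete memoryless channel $W$, an input distribution $Q$, and $n$-types
$Q_n\to Q$ with the same support as $Q$. The code consists of $M\ge2$
independent codewords $\Xv_1,\dots,\Xv_M$, uniform on $\Tcal_n(Q_n)$, where
$\frac1n\log M\to R$. The decoding metric is
$u_n(\xv,\yv)=e^{ng(\widehat P_{\xv,\yv})}$, for a real function $g$. On
receiving $\Yv$, the decoder makes $L$ independent draws, each of which returns
message $m$ with probability proportional to $u_n(\Xv_m,\Yv)$.

By symmetry, we may assume that message $1$ is sent. One draw then returns it
with probability $1/(1+S)$, where
\begin{equation}\label{eq:S}
  S=\sum_{m=2}^M U_m,\qquad U_m=\frac{u_n(\Xv_m,\Yv)}{u_n(\Xv_1,\Yv)}.
\end{equation}
The average probability of list-decoding error is therefore
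\begin{equation}\label{eq:pe}
  \pe(n,L)=\E\left[\left(\frac{S}{1+S}\right)^{L}\right].
\end{equation}

\subsection{Classical Facts on Types}

There are at most $(n+1)^{|\Xcal||\Ycal|}$ joint types, so a sum of
non-negative terms indexed by types is $\doteq$ its largest term. Call $P$
\emph{admissible} if $P(x,y)=0$ whenever $W(y|x)=0$. The type of $(\Xv_1,\Yv)$
is almost surely admissible. For an admissible type $P$ with $P_X=Q_n$, and for
a type $\Pt$ whose marginals are $Q_n$ and the type of $\yv$,
\begin{equation}\label{eq:types}
  \Pbb\big(\widehat P_{\Xv_1,\Yv}=P\big)\doteq e^{-nD(P)},\qquad
  \Pbb\big(\widehat P_{\Xv_2,\yv}=\Pt\big)\doteq e^{-nI(\Pt)}.
\end{equation}
Both relations hold within a factor
$(n+1)^{|\Xcal||\Ycal|}$~\cite[Ch.~2]{CK}.

Let $\Kcal$ be the compact set of pairs $(P,\Pt)$ with $P$ admissible,
$P_X=\Pt_X=Q$ and $P_Y=\Pt_Y$. Let $\Kcal_n$ be the set of pairs of $n$-types
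that satisfy the same conditions with $Q_n$ in place of $Q$. If $F$ is
continuous on the pairs with $P$ admissible, then
\begin{equation}\label{eq:limit}
  \min_{\Kcal_n}F\longrightarrow\min_{\Kcal}F .
\end{equation}
This is the usual rounding argument, which we recall. Limit points of pairs in
$\Kcal_n$ lie in $\Kcal$, so it suffices to approximate each
$(P,\Pt)\in\Kcal$. Take $\xv\in\Tcal_n(Q_n)$. Build $\yv$ from $\xv$ with
conditional frequencies $P_{Y|X}$, up to rounding and keeping zeros. Build
$\widetilde\xv$ from $\yv$ in the same way, using $\Pt_{X|Y}$. The type of
$\widetilde\xv$ tends to $Q$, so changing $o(n)$ of its letters puts it in
$\Tcal_n(Q_n)$. Then
$(\widehat P_{\xv,\yv},\widehat P_{\widetilde\xv,\yv})$ lies in $\Kcal_n$ and
tends to $(P,\Pt)$.

\section{Fixed List Size}\label{sec:fixed}

\subsection{Main Result and Discussion}

For a pair $(P,\Pt)$, abbreviate
\[
  r=I(\Pt)-R,\qquad \Delta=g(P)-g(\Pt),
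\]
and define
\begin{equation}\label{eq:F}
  F_L(P,\Pt)=D(P)+[r]_++L\big[\Delta-[-r]_+\big]_+ .
\end{equation}

\begin{theorem}[Mismatched metric; {\cite[Thm.~1]{MY}}]\label{thm:fixed}
Fix an integer $L\ge1$. For every real function $g$,
\begin{equation}\label{eq:finite}
  -\frac1n\log\pe(n,L)=\min_{\Kcal_n}F_L+o(1).
\end{equation}
If $g$ is continuous, then
$\lim_{n\to\infty}-\frac1n\log\pe(n,L)=E_1(R,Q,L)$, where
\begin{align}
  E_1(R,Q,L)=\min_{P:\,P_X=Q}\ \min_{\Pt:\,\Pt_X=Q,\ \Pt_Y=P_Y}
  \Big\{&D(P\|Q\times W)+[I(\Pt)-R]_+\nonumber\\
  &+L\big[g(P)-g(\Pt)-[R-I(\Pt)]_+\big]_+\Big\}.\label{eq:E1}
\end{align}
\end{theorem}

Inadmissible $P$ have infinite divergence, so $E_1(R,Q,L)=\min_\Kcal F_L$. The
two special cases considered in~\cite{MY} follow quickly.

\begin{corollary}[Matched and MMI metrics; {\cite[Cor.~2]{MY}}]
\label{cor:matched}
For $g(P)=\E_P[\log W(Y|X)]$, and for the maximum mutual information (MMI)
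metric $g(P)=I(P)$, the exponent for every fixed $L$ is
\[
  E_{\mathrm r}(R,Q)=\min_{P:\,P_X=Q}\big\{D(P)+[I(P)-R]_+\big\}.
\]
\end{corollary}
\begin{IEEEproof}
We have $F_L(P,P)=D(P)+[I(P)-R]_+$. By \eqref{eq:finite} and \eqref{eq:limit},
it suffices to show that $\min_{\Kcal_n}F_L$ is attained at a pair with
$\Pt=P$. Subadditivity of $[\,\cdot\,]_+$ gives
\begin{equation}\label{eq:sub}
  F_L(P,\Pt)\ge D(P)+[r+\Delta]_+ .
\end{equation}
For the MMI metric, the right side equals $F_L(P,P)$.

For the matched metric, an inadmissible $\Pt$ has $g(\Pt)=-\infty$. Such types
give $U_m=0$ and drop out of the proof of \eqref{eq:finite} below, so only
admissible $\Pt$ matter. The identity
\begin{equation}\label{eq:identity}
  g(P)=I(P)-H(P_Y)-D(P)
\end{equation}
gives $r+\Delta=I(P)-R+D(\Pt)-D(P)$. If $D(\Pt)\ge D(P)$, then \eqref{eq:sub}
yields $F_L(P,\Pt)\ge F_L(P,P)$. Otherwise,
$F_L(P,\Pt)\ge D(\Pt)+[r]_+=F_L(\Pt,\Pt)$.
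\end{IEEEproof}

\begin{remark}
Continuity of $g$ is stated in~\cite{merhav2017} and used tacitly in~\cite{MY},
in passing from types to distributions. Some such condition is needed for
\eqref{eq:E1}. Let $Q$ have an irrational entry, let $R<I(Q\times W)$, and put
$g(P)=I(P)$ if $P_X=Q$, and $g(P)=0$ otherwise. Then $u_n\equiv1$ and
$\pe(n,L)\ge2^{-L}$, whereas \eqref{eq:E1} equals $E_{\mathrm r}(R,Q)>0$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\begin{lemma}\label{lem:key}
Let $S$ be the sum of $N\ge1$ i.i.d.\ non-negative random variables $U_i$, and
let $L\ge1$ be an integer. Put
\[
  V_i=\min\{1,U_i\},\qquad a_k=N\,\E[V_i^k],\qquad
  b=\max_{k\in\{1,\dots,L\}}a_k^{L/k}.
\]
Then
\begin{equation}\label{eq:key}
  4^{-L}\min\{1,b\}\le\E\left[\left(\frac{S}{1+S}\right)^L\right]
  \le L^L\min\{1,b\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $T=\min\{1,S\}=\min\{1,\sum_iV_i\}$. Since $T/2\le S/(1+S)\le T$, it is
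enough to bound $\E[T^L]$.

For the upper bound, $\E[T^L]$ is at most $1$, and at most
$\sum_{i_1,\dots,i_L}\E[V_{i_1}\cdots V_{i_L}]$. Group the tuples by the
partition of $\{1,\dots,L\}$ that records which indices coincide. By
independence, a partition with block sizes $k_1,\dots,k_j$ contributes at most
$a_{k_1}\cdots a_{k_j}\le b^{(k_1+\dots+k_j)/L}=b$. There are at most $L^L$
partitions.

For the lower bound, let $k$ attain the maximum in $b$. We have
$T^k\ge\min\{1,\sum_iV_i^k\}\ge1-\prod_i(1-V_i^k)$, so independence gives
\[
  \E[T^k]\ge1-(1-a_k/N)^N\ge1-e^{-a_k}\ge\tfrac12\min\{1,a_k\}.
\]
By Jensen's inequality, $\E[T^L]\ge(\E[T^k])^{L/k}\ge2^{-L}\min\{1,b\}$.
\end{IEEEproof}

Now condition on $(\Xv_1,\Yv)=(\xv,\yv)$, of joint type $P$. The ratios $U_m$
in \eqref{eq:S} are then i.i.d., and there are $N=M-1\doteq e^{nR}$ of them.
When $(\Xv_m,\yv)$ has type $\Pt$, we have $V_m=e^{-n[\Delta]_+}$. Hence, by
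\eqref{eq:types},
\[
  a_k\doteq\max_{\Pt}\,e^{-n(r+k[\Delta]_+)},
\]
where $\Pt$ ranges over the types with $(P,\Pt)\in\Kcal_n$.
Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:cond}
  \Pbb(\mathrm{error}\mid\xv,\yv)\doteq
  \exp\left(-n\min_{\Pt}\,\min_{1\le k\le L}
  \Big[\frac Lk\,r+L[\Delta]_+\Big]_+\right).
\end{equation}
If $r\ge0$, the inner minimum is attained at $k=L$ and equals $r+L[\Delta]_+$.
If $r<0$, it is attained at $k=1$ and equals
$L[r+[\Delta]_+]_+=L[r+\Delta]_+$. In both cases it equals $F_L(P,\Pt)-D(P)$.

Averaging \eqref{eq:cond} over $P$ by means of \eqref{eq:types} proves
\eqref{eq:finite}. For continuous $g$, \eqref{eq:limit} turns
\eqref{eq:finite} into \eqref{eq:E1}. The proof of Theorem~\ref{thm:fixed} is
complete.\hfill$\blacksquare$

\begin{remark}
The two values of $k$ explain the shape of \eqref{eq:E1}. The term $k=L$
corresponds to one wrong codeword filling the whole list, and the term $k=1$
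to a list of $L$ different wrong codewords.
\end{remark}

\section{Exponential List Size}\label{sec:exp}

\subsection{Main Result and Discussion}

With $r$ and $\Delta$ as above, and $\min\varnothing=\infty$, define
\begin{align*}
  E_2(R,Q,\lambda)&=\min_{\Kcal}\big\{D(P)+[r+\Delta+\lambda]_+\big\},\\
  E^*(\lambda)&=\min\big\{D(P)+[r]_+ :\ (P,\Pt)\in\Kcal,\
  \Delta+\lambda\le[-r]_+\big\}.
\end{align*}
The first quantity is the lower bound on the exponent proved
in~\cite[Thm.~3]{MY}.

\begin{theorem}[Mismatched metric]\label{thm:exp}
Let $g$ be real and continuous, let $\lambda>0$, and put
$e_n=-\frac1n\log\pe(n,\lfloor e^{n\lambda}\rfloor)$. Then
\[
  E_2(R,Q,\lambda)\le E^*(\lambda)\le\liminf_{n\to\infty}e_n
  \le\limsup_{n\to\infty}e_n
  \le\lim_{\varepsilon\downarrow0}E^*(\lambda+\varepsilon).
\]
\end{theorem}

Since $E^*$ is non-decreasing, it follows that $e_n\to E^*(\lambda)$ for all but
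countably many $\lambda>0$. The case $\lambda=0$ of~\cite[Thm.~3]{MY} is
Theorem~\ref{thm:fixed} with $L=1$, combined with
\eqref{eq:sub}.\footnote{We make no claim about the matched-metric
specialisation in~\cite[Cor.~4]{MY}. Its proof uses \eqref{eq:identity} without
the term $D(P)$.}

\subsection{Proof of Theorem~\ref{thm:exp}}

Multiplying every $U_m$ by $e^{-n\lambda}$ replaces $\Delta$ by
$\Delta+\lambda$ in the proof of Theorem~\ref{thm:fixed}. For each fixed
integer $k\ge1$, that proof therefore gives
\begin{equation}\label{eq:G}
  \E\big[\min\{1,e^{-n\lambda}S\}^k\big]\doteq e^{-nG_k(\lambda)},\qquad
  G_k(\lambda)=\min_{\Kcal}\Big\{D(P)+[r]_+
  +k\big[\Delta+\lambda-[-r]_+\big]_+\Big\}.
\end{equation}
As in \eqref{eq:sub}, $G_k(\lambda)\ge E_2(R,Q,\lambda)$. Moreover,
$\sup_kG_k(\lambda)=E^*(\lambda)$. Indeed, each $G_k(\lambda)$ is at most
$E^*(\lambda)$. If the supremum $G$ is finite, a minimiser for $G_k(\lambda)$
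satisfies $\Delta+\lambda-[-r]_+\le G/k$ and $D(P)+[r]_+\le G$. Any limit point
of these minimisers shows that $E^*(\lambda)\le G$.

Let $L=\lfloor e^{n\lambda}\rfloor\ge e^{n\lambda}/2$. Once $L\ge k$, we have
$(1+1/S)^L\ge\binom Lk S^{-k}\ge(L/(kS))^k$, and so
\[
  \left(\frac S{1+S}\right)^L\le(2k)^k\min\{1,e^{-n\lambda}S\}^k .
\]
By \eqref{eq:pe} and \eqref{eq:G}, $\liminf e_n\ge G_k(\lambda)$ for every $k$.
Hence $\liminf e_n\ge E^*(\lambda)$.

For the converse, take $\varepsilon>0$ with $E^*(\lambda+\varepsilon)<\infty$;
if there is none, there is nothing to prove. Choose $k$ with
$k\varepsilon>E^*(\lambda+\varepsilon)$. When $S\ge e^{n\lambda}$, we have
$(1+1/S)^L\le e$. Treating this case and its complement separately,
\[
  \min\{1,e^{-n(\lambda+\varepsilon)}S\}^k
  \le e\left(\frac S{1+S}\right)^L+e^{-nk\varepsilon}.
\]
The expectation of the left side has exponent
$G_k(\lambda+\varepsilon)\le E^*(\lambda+\varepsilon)<k\varepsilon$, so the last
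term is negligible. Thus $\limsup e_n\le E^*(\lambda+\varepsilon)$, and we let
$\varepsilon\downarrow0$.\hfill$\blacksquare$

\end{document}
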